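# The Exact Approximation Threshold of Max-Entropy Graph Imputation under an Energy Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao et al. (2023) impute missing graph attributes with a regularizer intended to maximize graph spectral entropy. We determine how close an efficient method can come to that maximum in the worst case. Fix $\theta\in(0,1]$ and allow the imputed entries at most a fraction $\theta$ of the signal's energy. Put $\kappa(\theta)=\mathbb E[Y^2\ln Y^2]$, where $Y$ is Gaussian with mean $\sqrt{1-\theta}$ and variance $\theta$. For every fixed $\varepsilon>0$, we give a randomized polynomial-time algorithm that comes within $\kappa(\theta)+\varepsilon$ nats of the optimum. We prove that coming within $\kappa(\theta)-\varepsilon$ is NP-hard. With entropy taken over eigenspaces, this holds even on connected 4-regular graphs. The threshold is asymptotic to $2\theta$ for small budgets and is about $0.7296$ nats without a budget.

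## 1 Introduction

Graph autoencoders tend to push the energy of a signal into a small part of the spectrum. The MEGAE model of Gao et al. (2023) counters this by rewarding high entropy. Its theory bounds the difference between spectral entropy and a cheaper wavelet entropy on a given signal. It does not compare the imputed signal with the best one available.

This leaves a question: *how well can the spectral entropy of a partly observed signal be maximized?*

Entropy ignores scale, so an unrestricted maximizer may drown the observations in large imputed values. We therefore cap the imputed share of the energy at $\theta$. If entries go missing independently at rate $\theta$, this is the expected share of the true missing values. The case $\theta=1$ is the unrestricted problem.

**Contributions.** For every fixed $\theta\in(0,1]$ and $\varepsilon>0$ we prove the following.

- A randomized polynomial-time algorithm respects the budget and loses at most $\kappa(\theta)+\varepsilon$ nats. It applies to spectral entropy and to the wavelet entropy of any tight frame.
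- For spectral entropy, losing at most $\kappa(\theta)-\varepsilon$ is NP-hard. So no polynomial-time imputation method has a better worst-case constant unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
- The lower bound holds on connected 4-regular graphs when entropy is taken over eigenspaces. On a second family of sparse unweighted graphs, it holds for every choice of eigenbasis.

## 2 Related Work

**Entropy of Quadratic Measurements.** Szymusiak (2017) studies the pure states that maximize the entropy of a quantum measurement. Barvinok (2014) analyzes Gaussian rounding of quadratic maps in relative entropy. Nemirovski, Roos and Terlaky (1999) use random signs to preserve one quadratic form exactly. Our branching step is similar in spirit to the decorrelation step of Raghavendra and Tan (2012).

**Hardness of Finding Flat Vectors.** The closest results are the tight hardness theorems for $2\to q$ norms. Briët, Regev and Saket (2015) treat $q=1$, Bhattiprolu et al. (2018) treat $1\le q<2$, and Ebrahimnejad, Nagda and Oveis Gharan (2024) treat $-1<q<2$. Letting $q\to2$ in Theorem 3.1 of Bhattiprolu et al. already gives the constant $\kappa(1)$ for entropy maximization over an arbitrary linear subspace.

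The new parts here are both bounds for every $\theta<1$ and the passage to missing entries on unweighted graphs. The earlier reductions let a cheating solution put unequal energy on different blocks. For small $\theta$ this is profitable, and our main construction is designed to prevent it.

## 3 Preliminary

Logarithms are natural. We write $g$ for a standard Gaussian, $h_2$ for binary entropy, and $f(y)=y^2\ln y^2$.

### 3.1 Problem Formulation

Let $L$ be the normalized Laplacian of a simple graph on $N$ nodes, none isolated. We consider one attribute. An instance specifies a set $S$ of missing nodes and a nonzero vector $b\in\mathbb R^N$ of observations that vanishes on $S$.

**Definition 3.1 (Completion).** A *$\theta$-completion* is a vector $x=b+z$ with $z\in\mathbb R^S$ and $\|z\|^2\le\theta\|x\|^2$.

### 3.2 Spectral and Wavelet Entropy

**Definition 3.2 (Entropy).** Given $B_1,\dots,B_M\succeq0$ with sum $I$, let $\xi(x)$ be the Shannon entropy of $(x^\top B_mx/\|x\|^2)_m$. Let $\mathrm{OPT}_\theta$ be its supremum over all $\theta$-completions.

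Taking $B_m=\hat g_m(L)^2$ for a tight frame $\hat g$ gives the wavelet entropy. Taking the eigenprojections of $L$ gives the *spectral entropy* $\xi_s$. Gao et al. define $\xi_s$ through an eigenbasis. The two definitions agree whenever $x$ has no energy on a repeated eigenvalue.

For $y\in\mathbb R^n$, let $H(y)$ be the entropy of $(y_i^2/\|y\|^2)_i$. We also view $y$ as a random variable on a uniformly chosen coordinate. Then
$$H(y)=\ln n-\mathbb Ef(y)\qquad\text{if }\mathbb Ey^2=1.\tag{1}$$

### 3.3 The Gaussian Deficit

**Proposition 3.3 (Shape of the Deficit).** The function $\kappa(\theta)=\mathbb Ef(\sqrt{1-\theta}+\sqrt\theta g)$ satisfies $\kappa(0)=0$ and
$$\kappa'(\theta)=2-2\int_0^1\exp\Big(-\frac{(1-\theta)(1-u^2)}{2\theta}\Big)\,du.$$
It is therefore increasing, concave and 2-Lipschitz, and $\kappa(\theta)\sim2\theta$ as $\theta\to0$. Also $\kappa(1)=2-\gamma_E-\ln2$, where $\gamma_E$ is Euler's constant.

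Table 1 evaluates $\kappa$ at the missing rates used by Gao et al.

| $\theta$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.99 |
|---|---|---|---|---|---|
| $\kappa(\theta)$ | 0.188 | 0.462 | 0.615 | 0.694 | 0.730 |

*Table 1: The threshold in nats, rounded.*

## 4 Maximizing the Entropy

**Theorem 4.1 (Algorithm).** Fix $\theta\in(0,1]$ and $\varepsilon>0$. Given $b$, $S$ and the matrices $B_m$, a randomized polynomial-time algorithm finds a $\theta$-completion $x$ that with high probability satisfies
$$\xi(x)\ge\mathrm{OPT}_\theta-\kappa(\theta)-\varepsilon.$$

Suppose $\theta<1$, scale so that $\|b\|=1$, and put $T=\theta/(1-\theta)$. We relax $xx^\top$ to the convex set $\mathcal K$ of matrices $Z\succeq0$ on $\mathbb Rb+\mathbb R^S$ with $b^\top Zb=1$ and $\operatorname{tr}Z\le1+T$. Each has the form
$$Z=(b+\mu)(b+\mu)^\top+\Sigma,\qquad \Sigma\succeq0,\quad\|\mu\|^2+\operatorname{tr}\Sigma\le T,$$
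with $\mu$ and $\Sigma$ supported on $S$. Let $\xi(Z)$ be the entropy of $(\langle B_m,Z\rangle/\operatorname{tr}Z)_m$. Its superlevel sets are convex.

**Proposition 4.2 (Branching).** Fix $\theta<1$ and $\delta>0$. Given $h<\mathrm{OPT}_\theta$, a constant number of convex programs yield $Z\in\mathcal K$ with $\xi(Z)\ge h$ and $\|\Sigma\|_{\rm op}\le\delta$.

**Proposition 4.3 (Rounding).** For $\theta<1$ and $\varepsilon>0$ there is $\delta>0$ with the following property. From any $Z\in\mathcal K$ with $\|\Sigma\|_{\rm op}\le\delta$, one can efficiently sample a nonzero multiple $x$ of a $\theta$-completion such that $\mathbb Exx^\top=Z$, $\mathbb E\|x\|^4\le3(\operatorname{tr}Z)^2$, and
$$\mathbb E\big[\|x\|^2\xi(x)\big]\ge\big(\xi(Z)-\kappa(\theta)-\varepsilon\big)\operatorname{tr}Z.$$

The proofs are in Appendices B–D.

## 5 The Matching Lower Bound

**Theorem 5.1 (Hardness).** Fix $\theta\in(0,1]$ and $0<\varepsilon<\kappa(\theta)$. For spectral entropy, given an instance and a number $h$, it is NP-hard to distinguish
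$$\mathrm{OPT}_\theta\ge h\qquad\text{from}\qquad\mathrm{OPT}_\theta\le h-\kappa(\theta)+\varepsilon.$$
This holds with observations in $\{0,\pm1\}$, on each of the following classes:

(a) connected 4-regular graphs;

(b) connected graphs of average degree below 4 on which no completion has energy on a repeated eigenvalue.

The proof has three steps.

### 5.1 Flat versus Gaussian

**Proposition 5.2 (Hard Subspaces).** Fix a rational $\alpha\in(0,1)$ and $\varepsilon>0$. There are a constant $C_0$ and a polynomial-time map from 3-SAT formulas to subspaces $W_0\subseteq\mathbf 1^\perp\subset\mathbb R^{n}$ such that:

- If the formula is satisfiable, some $z\in W_0$ has $\mathbb Ez^2=1-\alpha^2$, $H(\alpha\mathbf1+z)\ge\ln n-\varepsilon$ and $H(z)\ge\ln n-C_0$.
- Otherwise, every $z\in W_0$ with $s=\mathbb Ez^2\le1$ has $H(\sqrt{1-s}\,\mathbf1+z)\le\ln n-\kappa(s)+\varepsilon$.

To prove this, we place random vertices of a Label Cover instance in a cyclic array and turn each label into a random pointer to the next column. A true labeling usually closes exactly one cycle, and so reads a single biased bit. A cheating solution spreads over many cycles, and its energy is averaged over the array. A telescoping inequality shows that this average is nearly constant for most widths of the array.

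### 5.2 Enforcing the Budget

A solution could still avoid the deficit by taking $z=0$. We add a reward that makes it worthwhile to spend the whole budget. For a unit vector $b\in\mathbb R^n$ and a subspace $W\perp b$, put
$$\mathrm{opt}_\theta=\sup\{H(b+z):z\in W,\ \|z\|^2\le\theta\|b+z\|^2\}.$$

**Proposition 5.3 (Budgeted Subspaces).** For $\theta,\varepsilon$ as in Theorem 5.1, it is NP-hard to distinguish $\mathrm{opt}_\theta\ge h$ from $\mathrm{opt}_\theta\le h-\kappa(\theta)+\varepsilon$, even when $h\ge\ln n-O(1)$.

### 5.3 From Subspaces to Graphs

**Proposition 5.4 (Realization).** From $b$ and $W$ one can construct in polynomial time the following instances, with observations in $\{0,\pm1\}$:

(a) an instance in class (a) and an integer $\ell$ with
$$\mathrm{opt}_\theta-o(1)\le\mathrm{OPT}_\theta-\ln\ell\le\ln\big(e^{\mathrm{opt}_\theta}+O(\log n)\big)+o(1);$$

(b) an instance in class (b) with $\mathrm{OPT}_\theta=\mathrm{opt}_\theta+\ln2+o(1)$.

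Here $o(1)$ refers to $n\to\infty$. The three propositions are proved in Appendices E–G. Since $e^h=\Omega(n)$ in Proposition 5.3, the term $O(\log n)$ is negligible, and Theorem 5.1 follows.

**Discussion.** Spectral entropy is the wavelet entropy of a frame with one kernel per distinct eigenvalue. Theorem 4.1 is therefore also optimal over the class of all tight frames. We claim no hardness for a fixed number of kernels. The hard instances use adversarial masks, and in them $\theta$ is a share of energy, not of nodes. The results concern the entropy of the imputed signal and say nothing about its reconstruction error.

## 6 Conclusion

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the additive approximation threshold of max-entropy imputation with energy budget $\theta$ is exactly $\kappa(\theta)$. No change of wavelets, architecture or training can give a polynomial-time method a better guarantee on all graphs.

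## References

Amy, M.; Glaudell, A.; Ross, N. 2020. Number-theoretic characterizations of some restricted Clifford+T circuits. *Quantum* 4.

Babecki, C.; Shiroma, D. 2022. Eigenpolytope universality and graphical designs. arXiv:2209.06349.

Barvinok, A. 2014. Convexity of the image of a quadratic map via the relative entropy distance. *Beitr. Algebra Geom.* 55.

Benjamini, I.; Schramm, O.; Wilson, D. 2005. Balanced Boolean functions that can be evaluated so that every input bit is unlikely to be read. *STOC*.

Bhattiprolu, V.; Ghosh, M.; Guruswami, V.; Lee, E.; Tulsiani, M. 2018. Inapproximability of matrix $p\to q$ norms. arXiv:1802.07425.

Bilu, Y.; Linial, N. 2006. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica* 26.

Briët, J.; Regev, O.; Saket, R. 2015. Tight hardness of the non-commutative Grothendieck problem. *FOCS*. arXiv:1412.4413.

Ebrahimnejad, F.; Nagda, A.; Oveis Gharan, S. 2024. On approximability of the permanent of PSD matrices. arXiv:2404.10959.

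Feynman, R. 1985. Quantum mechanical computers. *Optics News* 11.

Gao, Z.; Niu, Y.; Cheng, J.; Tang, J.; Xu, T.; Zhao, P.; Li, L.; Tsung, F.; Li, J. 2023. Handling missing data via max-entropy regularized graph autoencoder. *AAAI*. arXiv:2211.16771.

Guruswami, V.; Raghavendra, P.; Saket, R.; Wu, Y. 2016. Bypassing UGC from some optimal geometric inapproximability results. *ACM Trans. Algorithms* 12.

Kliuchnikov, V.; Maslov, D.; Mosca, M. 2013. Asymptotically optimal approximation of single qubit unitaries by Clifford and T circuits using a constant number of ancillary qubits. *Phys. Rev. Lett.* 110.

Nemirovski, A.; Roos, C.; Terlaky, T. 1999. On maximization of quadratic form over intersection of ellipsoids with common center. *Math. Program.* 86.

Raghavendra, P.; Tan, N. 2012. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.

Szymusiak, A. 2017. Pure states of maximum uncertainty with respect to a given POVM. arXiv:1701.01139.

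# Technical Appendix

- Appendix A derives the properties of $\kappa$.
- Appendices B–D analyze the algorithm.
- Appendices E–G give the three reductions.

## A Proof of Proposition 3.3

Let $Y=a+g$ and $\Lambda(a)=\mathbb E\ln Y^2$. Differentiating the Gaussian density gives $\Lambda'=\mathbb E[g\ln Y^2]$ and $\Lambda''=\mathbb E[(g^2-1)\ln Y^2]$. Integration by parts gives $\mathbb E[gY\ln Y^2]=\Lambda+2$. Hence $\Lambda''+a\Lambda'=2$. Since $\Lambda'(0)=0$,
$$\Lambda'(a)=2a\int_0^1e^{-a^2(1-u^2)/2}\,du.$$

Expanding $(a+g)^2$ shows that $\mathbb Ef(Y)=(1+a^2)\Lambda+a\Lambda'+2$. With $\theta=1/(1+a^2)$, we obtain
$$\kappa=\Lambda+\frac{a\Lambda'+2}{1+a^2}-\ln(1+a^2),\qquad\frac{d\kappa}{da}=\frac{2\Lambda'-4a}{(1+a^2)^2}.$$
Thus $\kappa'(\theta)=2-\Lambda'(a)/a$, which is the stated formula. Finally, $\kappa(1)=2+\Lambda(0)$ and $\Lambda(0)=-\gamma_E-\ln2$. ∎

## B Proof of Proposition 4.2

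We explore a tree of convex sets whose root is $\{Z\in\mathcal K:\xi(Z)\ge h\}$. Empty nodes are discarded. At any other node, compute the element $Z$ of least Frobenius norm, and return it if $\|\Sigma\|_{\rm op}\le\delta$.

Otherwise choose a unit vector $v\in\mathbb R^S$ with $v^\top\Sigma v>\delta$. For each multiple $c$ of $\sqrt\delta/2$ with $|c|\le\sqrt T$, create a child by adding the linear constraint
$$(v-cb)^\top Z'(v-cb)\le\delta/2.\tag{2}$$
If $x=b+z$ is an optimal completion, the left side at $Z'=xx^\top$ is $(\langle v,z\rangle-c)^2$. This is at most $\delta/4$ for some $c$. So if a node contains $xx^\top$, one of its children does too.

At $Z'=Z$ the left side of (2) exceeds $\delta$, and $\|v-cb\|^2\le1+T$. Every $Z'$ in a child therefore has $\|Z'-Z\|_F\ge\delta/(2+2T)$. Since $Z$ has least norm in a convex set containing $Z'$,
$$\|Z'\|_F^2\ge\|Z\|_F^2+\|Z'-Z\|_F^2.$$
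Norms in $\mathcal K$ are at most $1+T$, so the depth is at most $4(1+T)^4/\delta^2$. The tree has constant size, and the branch containing $xx^\top$ ends by returning a matrix. ∎

## C Proof of Proposition 4.3

**The loss.** Write $\operatorname{Ent}(q)=\mathbb E[q\ln q]-\mathbb Eq\ln\mathbb Eq$. This functional is nonnegative and subadditive. Split the matrices $B_m$ into rank-one terms $u_ku_k^\top$, so that $\sum_ku_ku_k^\top=I$. If $\mathbb Exx^\top=Z$, then
$$\xi(Z)\operatorname{tr}Z-\mathbb E[\|x\|^2\xi(x)]=\sum_m\operatorname{Ent}(x^\top B_mx)-\operatorname{Ent}(\|x\|^2)\le\sum_k\operatorname{Ent}(\langle u_k,x\rangle^2).\tag{3}$$

**The sampler.** Let $s=\operatorname{tr}\Sigma$. If $s=0$, take $x=b+\mu$. Otherwise fix $s_0>0$ with $8s_0+16\sqrt{Ts_0}\le\varepsilon$. Diagonalize $\Sigma=\sum_j\lambda_jv_jv_j^\top$ and set $\zeta=\sum_j\sqrt{\lambda_j}\epsilon_jv_j$. The $\epsilon_j$ are independent uniform signs if $s\le s_0$, and independent standard Gaussians if $s>s_0$. Put
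$$\rho=\frac{\|\zeta\|}{\sqrt s},\qquad\beta=\frac{\langle\mu,\zeta\rangle}{\sqrt s\,\|\zeta\|}.$$

The equation $r^2+2\beta r=1$ has roots of opposite signs. Given $\zeta$, choose $r$ among them with mean zero. Then $\mathbb E[r^2\mid\zeta]=1$ and $|r|\le\bar r:=1+2\sqrt{T/s}$. Output
$$x=\rho(b+\mu)+r\zeta.$$
Since $\mathbb E\rho^2=1$, we have $\mathbb Exx^\top=Z$. The equation for $r$ gives $\|\rho\mu+r\zeta\|^2=\rho^2(\|\mu\|^2+s)$, so $x/\rho$ is a $\theta$-completion. Also $\|x\|^2=\rho^2\operatorname{tr}Z$ and $\mathbb E\rho^4\le3$.

Let $p_k=u_k^\top Zu_k$ and $\sigma_k^2=u_k^\top\Sigma u_k/p_k$, omitting terms with $p_k=0$. Then $\sum p_k=\operatorname{tr}Z$ and $\sum p_k\sigma_k^2=s$. The $k$-th term on the right of (3) is $p_k\mathbb Ef(Y)$, where
$$Y=\rho a+r\sigma_kG,\qquad a^2+\sigma_k^2=1,$$
and $G$ is a unit-variance linear combination of the $\epsilon_j$.

**Case 1: $s\le s_0$.** Here $\rho=1$. The variable $\Delta=r\sigma_kG$ has mean zero, variance $\sigma_k^2$ and fourth moment at most $3\bar r^2\sigma_k^4$. Using $4a\Delta^3\le2a^2\Delta^2+2\Delta^4$, we get
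$$\mathbb EY^4\le1+8\sigma_k^2+9\bar r^2\sigma_k^4\le(1+4\bar r\sigma_k^2)^2.$$
Jensen's inequality under the density $Y^2$ gives $\mathbb Ef(Y)\le\ln\mathbb EY^4\le8\bar r\sigma_k^2$. So (3) is at most $8\bar rs\le\varepsilon\le\varepsilon\operatorname{tr}Z$.

**Case 2: $s>s_0$.** Here $G$ is Gaussian, and
$$\operatorname{Var}(\rho^2)\le2\delta/s_0,\qquad\mathbb E(\rho\beta)^2\le T\delta/s_0^2.$$
As $\delta\to0$, therefore, $\rho\to1$ and $\beta\to0$ in probability, uniformly over all instances. We can then couple $r$ with a uniform sign $r_0$, independent of $\zeta$, so that $r-r_0\to0$ in probability. Hence $Y-(a+\sigma_kr_0G)\to0$ in probability.

Both variables have fourth moments bounded in terms of $T$ and $s_0$, and $f$ is continuous with $f(y)=o(y^4)$ at infinity. So $\mathbb Ef(Y)\le\kappa(\sigma_k^2)+\varepsilon$ for every $k$, once $\delta$ is small in terms of $\theta$ and $\varepsilon$. By concavity, (3) is at most $(\kappa(s/\operatorname{tr}Z)+\varepsilon)\operatorname{tr}Z$. Finally $s/\operatorname{tr}Z\le s/(1+s)\le\theta$. ∎

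## D Proof of Theorem 4.1

For $\theta<1$, run Propositions 4.2 and 4.3 for every multiple $h$ of $\varepsilon$ in $[-2\varepsilon,\ln M]$. One of these lies in $[\mathrm{OPT}_\theta-2\varepsilon,\mathrm{OPT}_\theta-\varepsilon]$.

For $\theta=1$, maximize $\xi(Z)$ to within $\varepsilon$ over positive definite matrices of trace one on $\mathbb Rb+\mathbb R^S$, and draw $x\sim\mathcal N(0,Z)$. The right side of (3) is then $\kappa(1)$, so the conclusions of Proposition 4.3 hold again.

Consider the event $\xi(x)\ge\xi(Z)-\kappa(\theta)-2\varepsilon$. Since $0\le\xi\le\ln M$, it has probability at least $p=\min(1,\varepsilon/\ln M)$ under the density $\|x\|^2/\operatorname{tr}Z$. By Cauchy–Schwarz, its actual probability is at least $p^2/3$. Repeat, keep the best completion, and rescale $\varepsilon$.

Inverse-polynomial numerical accuracy suffices. On the successful branch, the optimum satisfies the entropy constraint and (2) with constant slack. Mixing it with an interior point of $\mathcal K$ shows that each feasible set contains a relative ball of inverse-polynomial radius, so the ellipsoid method applies. Shrinking the final $z$ by an inverse-polynomial fraction absorbs any numerical violation of the budget. ∎

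## E Proof of Proposition 5.2

### E.1 Smooth Label Cover

An instance consists of a regular graph on a set $V$ and maps $\pi_{ev}:[R]\to[R']$ for every edge $e$ and endpoint $v$. A labeling $\phi:V\to[R]$ satisfies $e=uv$ if $\pi_{eu}(\phi(u))=\pi_{ev}(\phi(v))$.

**Theorem E.1** (Guruswami et al. 2016; Briët et al. 2015, Theorem 2.1). For all $\zeta,\gamma>0$ there are $R,R'$ and $t$, with $t$ depending only on $\zeta$, such that it is NP-hard to distinguish satisfiable instances from those where every labeling satisfies less than a $\zeta$ fraction of the edges. The instances have three properties:

1. For every $v$ and $r\ne r'$, at most a $\gamma$ fraction of the edges $e\ni v$ have $\pi_{ev}(r)=\pi_{ev}(r')$.
2. Every fibre of every $\pi_{ev}$ has at most $t$ elements.
3. Any $\eta$ fraction of $V$ spans at least an $\eta^2/2$ fraction of the edges.

Call a family $(a_v(r))$ of vectors in a Euclidean space *consistent* if, for every edge $e=uv$ and every $r'\in[R']$,
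$$\sum_{\pi_{eu}(r)=r'}a_u(r)=\sum_{\pi_{ev}(r)=r'}a_v(r).$$
The next lemma is the decoding argument of Briët et al., with vectors in place of scalars.

**Lemma E.2.** Given $\eta>0$, one can choose $\zeta,\gamma$ so that the following holds for every consistent family on a NO instance. Less than an $\eta$ fraction of the vertices satisfy both $\sum_r\|a_v(r)\|^2\le1/\eta$ and $\max_r\|a_v(r)\|\ge\eta$.

*Proof.* Let $V_0$ be the set of such vertices, and suppose that $|V_0|\ge\eta|V|$. For $v\in V_0$, let $P_v$ and $P'_v$ contain the labels of norm at least $\eta/2$ and $\eta/(4t)$, respectively. Then $|P_v|\le4/\eta^3$ and $|P'_v|\le16t^2/\eta^3$.

Set $\zeta=\eta^8/64$, and then choose $\gamma$ with $\gamma(16t^2/\eta^3)^2\le\eta^2/4$. By properties 1 and 3, at least an $\eta^2/4$ fraction of the edges $uv$ lie inside $V_0$ and have projections that are injective on $P'_u$ and $P'_v$.

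On such an edge, take a label of norm at least $\eta$ at $u$. The sum over its fibre has norm at least $3\eta/4$. The matching fibre at $v$ has the same sum and meets $P'_v$ at most once, so it meets $P_v$. Choosing each label uniformly from $P_v$ thus satisfies an expected fraction of at least $(\eta^2/4)(\eta^3/4)^2=\zeta$. This is a contradiction. ∎

### E.2 The Construction

Let $\mathcal H$ be the space of consistent scalar families. We will choose constants $J$, $k$ and $\eta$, in this order. An element $y\in\mathcal H^{\otimes k}$ has entries $y_{\mathbf v}(\mathbf r)$, with $\mathbf v\in V^k$ and $\mathbf r\in[R]^k$. Make the following random choices.

1. Choose a width $w$ uniformly from $\{2,4,\dots,2^J\}$.
2. For each column $j\in\mathbb Z_k$ and row $i\in[w]$, independently choose a uniform vertex $v_{j,i}$ and a uniform map $p_{j,i}:[R]\to[w]$.
3. For each *route* $\mathbf i\in[w]^k$ and each $\mathbf r\in[R]^k$, choose an independent sign $\omega_{\mathbf i,\mathbf r}$ of mean $\alpha$. Put $\chi_{\mathbf i,\mathbf r}=(\omega_{\mathbf i,\mathbf r}-\alpha)/\sqrt{1-\alpha^2}$.

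Writing $\mathbf v(\mathbf i)=(v_{j,i_j})_j$, define
$$X_{\mathbf i,\mathbf r}=y_{\mathbf v(\mathbf i)}(\mathbf r)\prod_{j\in\mathbb Z_k}\mathbb 1\big[p_{j,i_j}(r_j)=i_{j+1}\big],\qquad z_y=\langle X,\chi\rangle.$$
The idea of using a cycle of random pointers as a certificate that rarely involves any given input comes from Benjamini, Schramm and Wilson (2005).

Because $\alpha$ is rational, the experiment can be run on a uniform sample space of polynomial size $n$. The map $y\mapsto z_y\in\mathbb R^n$ is linear. Let $W_0$ be its image.

The product of indicators has mean $w^{-k}$, and there are $w^k$ routes. So, conditionally on any width,
$$\mathbb Ez_y=0,\qquad\mathbb Ez_y^2=\mathbb E\|X\|^2=\mathbb E_{\mathbf v}\|y_{\mathbf v}\|^2.\tag{4}$$

### E.3 Two Lemmas

For an array of width $w$, let $\tau_w=w^{-k}\sum_{\mathbf i}\|y_{\mathbf v(\mathbf i)}\|^2$. This is the conditional mean of $\|X\|^2$ given the vertices. The next bound does not depend on $k$, which lets us choose $k$ after $J$.

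**Lemma E.3.** For every $y$ and $k$, we have $\sum_{j\ge1}\operatorname{Var}(e^{-\tau_{2^j}})\le1$.

*Proof.* Split each column of an array of width $2w$ into two halves. Each $\sigma\in\{\pm1\}^k$ selects one half of every column. Let $\tau^\sigma$ be the route average of the selected subarray. Then $\tau^\sigma$ and $\tau^{-\sigma}$ are independent copies of $\tau_w$, and
$$2\tau_{2w}=2^{-k}\sum_\sigma(\tau^\sigma+\tau^{-\sigma}).$$
By convexity,
$$\mathbb Ee^{-2\tau_{2w}}\le(\mathbb Ee^{-\tau_w})^2=\mathbb Ee^{-2\tau_w}-\operatorname{Var}(e^{-\tau_w}).$$
Now sum over $w=2,4,8,\dots$ ∎

**Lemma E.4.** Given $\alpha$ and $\varepsilon$, there is $\delta>0$ such that the following holds in every dimension. Let $X$ be a random vector independent of $\chi$, with $s=\mathbb E\|X\|^2\le1$. If
$$\Pr(\|X\|_\infty>\delta)\le\delta\quad\text{and}\quad\operatorname{Var}(e^{-\|X\|^2})\le\delta,$$
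then $Y=\sqrt{1-s}+\langle X,\chi\rangle$ satisfies $\mathbb Ef(Y)\ge\kappa(s)-\varepsilon/2$.

*Proof.* Suppose not, and take counterexamples with $\delta\to0$. Along a subsequence, $s\to s_*$ and $\mathbb Ee^{-\|X\|^2}\to e^{-\tau}$, where $0\le\tau\le1$ by Jensen's inequality. Then $\|X\|^2\to\tau$ and $\|X\|_\infty\to0$ in probability. The coordinates of $\chi$ are independent, bounded and standardized. The central limit theorem, applied conditionally on $X$, shows that $Y$ converges in law to $\sqrt{1-s_*}+\sqrt\tau g$.

The counterexamples have $\mathbb Ef(Y)<1$, so $Y^2$ is uniformly integrable. Since $\mathbb EY^2=1$, this forces $\tau=s_*$. As $f\ge-1/e$, Fatou's lemma gives $\liminf\mathbb Ef(Y)\ge\kappa(s_*)$, a contradiction. ∎

Fix this $\delta$, and take $J\ge4/(\varepsilon\delta)$.

### E.4 Satisfiable Instances

Let $\phi$ satisfy every edge. Then
$$y_{\mathbf v}(\mathbf r)=\sqrt{1-\alpha^2}\,\prod_j\mathbb 1[r_j=\phi(v_j)]$$
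belongs to $\mathcal H^{\otimes k}$, and $\mathbb Ez_y^2=1-\alpha^2$.

The maps $i\mapsto p_{j,i}(\phi(v_{j,i}))$ are $k$ independent uniform maps from $[w]$ to itself. The nonzero entries of $X$ correspond to the fixed points of their composition. There are at most $w$ of these, so $|z_y|\le2^{J+1}$. This gives $H(z_y)\ge\ln n-C_0$ with $C_0=\ln(4^{J+1}/(1-\alpha^2))$.

If any of the $k$ maps is constant, there is exactly one fixed point. Then $\alpha+z_y=\pm1$, where $f$ vanishes. The probability that no map is constant is $(1-w^{1-w})^k$. We can therefore fix $k$ so large that $\mathbb Ef(\alpha+z_y)\le\varepsilon$. The first claim follows from (1).

### E.5 Unsatisfiable Instances

Let $y\in\mathcal H^{\otimes k}$ have $s=\mathbb Ez_y^2\le1$. For a tuple $\mathbf v$, put $m_j(r)=\sum_{\mathbf r:r_j=r}y_{\mathbf v}(\mathbf r)^2$. Call $\mathbf v$ *spread* if $\|y_{\mathbf v}\|^2\le1/\eta$ and $m_j(r)<\eta^2$ for all $j$ and $r$.

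Fix $j$ and all vertices other than $v_j$. The slices $a_{v_j}(r)=(y_{\mathbf v}(\mathbf r))_{\mathbf r:r_j=r}$ form a consistent family, with $\|a_{v_j}(r)\|^2=m_j(r)$. By Lemma E.2 and Markov's inequality, a uniform tuple fails to be spread with probability at most $(k+1)\eta$.

Fix a width $w$. With probability at least $1-w^k(k+1)\eta$, the tuples of all routes are spread. Condition on such an array of vertices. Then $\|X\|_\infty<\eta$. On a fixed route, the indicators for $\mathbf r$ and $\mathbf r'$ are independent unless $r_j=r'_j$ for some $j$. Therefore
$$\operatorname{Var}\Big(\sum_{\mathbf r}X_{\mathbf i,\mathbf r}^2\Big)\le\sum_j\sum_rm_j(r)^2\le k\eta.$$
Summing standard deviations over the routes and removing the conditioning gives
$$\mathbb E\big|e^{-\|X\|^2}-e^{-\tau_w}\big|\le w^k\big((k+1)\eta+\sqrt{k\eta}\big).$$
Choose $\eta$ so that the right side is at most $\delta/8$ for $w=2^J$. The variances of the two exponentials then differ by at most $\delta/2$.

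By Lemma E.3, at most $2/\delta\le\varepsilon J/2$ widths have $\operatorname{Var}(e^{-\tau_w})>\delta/2$. Lemma E.4 applies to every other width. On the exceptional widths, (4) and Jensen's inequality still give $\mathbb Ef(\sqrt{1-s}+z_y)\ge0$. Averaging over widths and using $\kappa\le1$, we obtain
$$\mathbb Ef(\sqrt{1-s}+z_y)\ge\kappa(s)-\varepsilon.$$
The second claim follows from (1). ∎

## F Proof of Proposition 5.3

We may assume $\varepsilon<\theta/3$. Choose a rational $\alpha$ with $\theta-2\varepsilon\le1-\alpha^2\le\theta-\varepsilon$, and let $W_0\subset\mathbb R^{n_0}$ come from Proposition 5.2. Choose an integer $Q$ so large that, for $\nu=2/\ln Q$, each of $\nu$, $\nu C_0$ and $h_2(\nu)$ is at most $\varepsilon$. In dimension $n=(Q+1)n_0$, define
$$b=n_0^{-1/2}(\mathbf1,0,\dots,0),\qquad W=\Big\{\big(\sqrt{1-\nu}\,z,\sqrt{\nu/Q}\,z,\dots,\sqrt{\nu/Q}\,z\big):z\in W_0\Big\}.$$

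Let $x\in b+W$ have a share $s$ of its energy in $W$. Its first block $Y$ has a share $s'=(1-\nu)s/(1-\nu s)$ in $W_0$, and $s'\le s\le s'+\nu$. Since $\nu\ln Q=2$, the chain rule gives
$$H(x)=h_2(\nu s)+(1-\nu s)H(Y)+\nu sH(z)+2s.$$

In the satisfiable case, take $Y$ proportional to the witness $\alpha\mathbf 1+z$ of Proposition 5.2. Then $s'=1-\alpha^2$, so $s\le\theta$, and
$$H(x)\ge h:=\ln n_0+2\theta-6\varepsilon.$$

In the unsatisfiable case, every $x$ with $s\le\theta$ satisfies
$$H(x)\le\ln n_0+2s'-\kappa(s')+5\varepsilon\le\ln n_0+2\theta-\kappa(\theta)+5\varepsilon,$$
because $\kappa$ is 2-Lipschitz. The gap is $\kappa(\theta)-11\varepsilon$. Rescaling $\varepsilon$ finishes the proof. ∎

## G Proof of Proposition 5.4

Let $d=\dim W$. Choose an orthogonal matrix $\Phi$ whose first column is $b$ and whose next $d$ columns span $W$. Then $b+W$ consists of the vectors $\Phi c$ with $c_1=1$ and $c_i=0$ for $i>d+1$.

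We use that two distributions on $\operatorname{poly}(n)$ points at total variation distance $O(1/n)$ have entropies within $o(1)$.

### G.1 Products of Layers

Take the least $m$ with $2^m\ge2n+4$, and index coordinates by $\mathbb F_2^m$. A *layer of direction* $a\ne0$ is an orthogonal matrix that is block diagonal over the pairs $\{i,i+a\}$, with all block entries equal to $\pm1/\sqrt2$.

The next lemma combines the parity reduction of Amy, Glaudell and Ross (2020) with the four-square device of Kliuchnikov, Maslov and Mosca (2013).

**Lemma G.1.** For any orthogonal $2n\times2n$ matrix $O$, one can compute in polynomial time a product of layers within $n^{-3}$ of $O\oplus I$ in operator norm.

*Proof.* A transposition or sign change $P$ preserves the pairs of some direction. For a layer $F$ of that direction, $P=F^\top(FP)$ is a product of two layers. So we obtain all signed permutations.

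A product of two layers of different directions sends a basis vector to a vector with four entries $\pm1/2$. By conjugating a sign change, we obtain every reflection
$$u\mapsto u-\tfrac12\langle u,\sigma\rangle\sigma,$$
where $\sigma$ has four entries $\pm1$ and is zero elsewhere.

Let $u$ be an integer vector with $\|u\|^2=4^p$ and $p\ge1$. Its number of odd entries is divisible by four. On any four of them we can choose $\sigma$ with $\langle u,\sigma\rangle\equiv2\pmod4$, and the reflection makes these four entries even. Make all entries even, divide by two, and repeat. This maps $u/2^p$ to a signed basis vector. By conjugation, the reflection along $u$ is a product of $\operatorname{poly}(n,p)$ layers.

Given a unit vector $c\in\mathbb R^{2n}$, round $2^pc$ toward zero. Its squared norm falls short of $4^p$ by $O(2^p\sqrt n)$. Write the shortfall as a sum of four squares, and put their roots in spare coordinates. With $2^p$ a large enough polynomial in $n$, the result is within $n^{-5}$ of $c$ after normalization. Finally, $O$ is a product of at most $2n$ reflections. ∎

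### G.2 The 4-Regular Graph

Let $\Theta$ act on $\mathbb R^n\oplus\mathbb R^n$ by rotating the plane of the two $r$-th coordinates through the angle $\pi r/(n+1)$, for each $r\in[n]$. Apply Lemma G.1 to $O=(\Phi\oplus\Phi)^\top\Theta(\Phi\oplus\Phi)$. After every layer, insert a cancelling pair $F,F^\top$ in each of the $m$ coordinate directions. Write the resulting product as $U=F_\ell\cdots F_1$.

The nodes are the triples $(j,i,\sigma)\in\mathbb Z_\ell\times\mathbb F_2^m\times\{\pm1\}$. Join $(j-1,i,\sigma)$ to $(j,i',\sigma')$ whenever $\sigma\sigma'F_j(i',i)>0$. This is a simple 4-regular graph. It is a 2-lift (Bilu and Linial 2006) of a cyclic clock construction (Feynman 1985). Its adjacency matrix $A$ has the same eigenspaces as $L$, and it preserves the functions that are even in $\sigma$ and those that are odd in $\sigma$.

Number the elements of $\mathbb F_2^m$ as $1,2,\dots$, in the order used for $O\oplus I$. Declare the nodes $(0,i,\pm1)$ with $2\le i\le d+1$ missing. Observe the value $\sigma$ at $(0,1,\sigma)$ and zero at all remaining nodes.

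**Even functions.** Decompose them by the characters $\chi$ of $\mathbb F_2^m$. On each part, $A$ acts as an $\ell$-cycle with edge weights $1+\chi(a_j)\in\{0,2\}$, where $a_j$ is the direction of $F_j$. For nontrivial $\chi$, the inserted layers cut this cycle into paths of at most $2m+1$ nodes. So the even part has at most $\ell+(2m+1)^2=O(\ell\log n)$ distinct eigenvalues, and the eigenvalue 4 occurs once.

**Odd functions.** Write them as $\sigma\psi_j(i)$. Here $A=\sqrt2(\Gamma+\Gamma^{-1})$, where $\Gamma$ is the orthogonal map $(\Gamma\psi)_j=F_j\psi_{j-1}$. This part has norm at most $2\sqrt2$. Hence 4 is a simple eigenvalue of $A$, and the graph is connected.

Let $\psi$ be supported on $j=0$, with $\psi_0=(c,0)$ and $c\in\mathbb R^n$. Then $\langle\psi,\Gamma^q\psi\rangle=0$ unless $\ell$ divides $q$, while $\Gamma^\ell$ acts at $j=0$ as $U$. The spectral measure of $\psi$ under $\Gamma$ is therefore obtained from that of $\psi_0$ under $U$ by dividing each atom equally among its $\ell$-th roots. Passing from $\Gamma$ to $A$ merges exactly the conjugate pairs.

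The eigenvalues $e^{\pm\mathrm i\pi r/(n+1)}$ of $O\oplus I$ are simple and at distance $\Omega(1/n)$ from all its other eigenvalues. The $r$-th pair carries energy $(\Phi c)_r^2$. So $U$ has a conjugate pair near each of them, with spectral projections that differ by $O(n^{-2})$.

Up to total variation $O(1/n)$, the energy distribution under $A$ thus consists of $\ell$ atoms of mass $(\Phi c)_r^2/(\ell\|c\|^2)$ for each $r$. Uniformly in $c$,
$$\xi_s(\psi)=H(\Phi c)+\ln\ell+o(1).$$
Odd completions correspond to the vectors of $b+W$, with the same energy share. This gives the lower bound in (a).

For the upper bound, split a $\theta$-completion as $x=x_{\rm odd}+x_{\rm even}$. The observations are odd, so $x_{\rm odd}$ is also a $\theta$-completion. The energy distribution of $x$ is a mixture of those of its two parts, with some weights $p$ and $1-p$. Therefore
$$\xi_s(x)\le h_2(p)+p\,\xi_s(x_{\rm odd})+(1-p)\ln O(\ell\log n)\le\ln\big(e^{\xi_s(x_{\rm odd})}+O(\ell\log n)\big).$$
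This proves (a).

### G.3 Avoiding Repeated Eigenvalues

We first build a weighted graph with prescribed eigenvectors, in the manner of Babecki and Shiroma (2022). Put $\delta=n^{-3}$ and $u=(\sqrt{1-n\delta^2},\delta,\dots,\delta)$, with coordinates $0,\dots,n$. Let $\mathcal R$ be the plane rotation taking $e_0$ to $u$, so that $\|\mathcal R-I\|=O(\sqrt n\,\delta)$. Define
$$P=\mathcal R\,(1\oplus\Phi^\top D\Phi)\,\mathcal R^\top,\qquad D=\operatorname{diag}\big(r\delta^2/(2n)\big)_{r=1}^n.$$

The matrix $P$ is within $\delta^2/2$ of $uu^\top$, so its entries are positive. Since $Pu=u$, it is the normalized adjacency matrix of the weights $u_iP_{ij}u_j$. Scale these weights by a large polynomial in $n$ and round them to positive integers $C_{ij}=C_{ji}$. The eigenvalues of $P$ are positive and inverse-polynomially separated from each other and from zero. So the new normalized matrix $\tilde C$ has simple positive eigenvalues, and its eigenvectors are within $\delta$ of those of $P$.

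Take $n+1$ hubs. Join hubs $i\ne j$ by $C_{ij}$ paths of length two, and attach $C_{ii}$ leaves to hub $i$. This graph is connected and has average degree below 4. Its normalized adjacency matrix is
$$\begin{pmatrix}0&K\\K^\top&0\end{pmatrix},\qquad KK^\top=\tfrac12(I+\tilde C).$$
Each eigenvalue $\lambda$ of $\tilde C$ gives two simple eigenvalues $\pm\sqrt{(1+\lambda)/2}$. A signal supported on the hubs splits its energy at $\lambda$ equally between them, and has no energy in the kernel.

Observe 1 at hub 1, declare hubs $2,\dots,d+1$ missing, and observe zero elsewhere. Every completion is then supported on simple eigenvalues. If $c$ lists its values at hubs $1,\dots,n$, its entropy is $H(\Phi c)+\ln2+o(1)$. This proves (b). ∎
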